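# Projection Error and Trajectory Length in Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline policy evaluation estimates the value of a target policy from $n$ logged trajectories with $T$ decision points each. The projected balancing estimator of Wang, Qi and Wong regresses functions of the next state on the current state and action. The error $\zeta$ of this projection enters their analysis to the first or second power. We ask which power is unavoidable, and show that it is $T+1$. Suppose that the state is $d$-dimensional, the dynamics are $\alpha$-Hölder in the current state, and the logging design is known. With $\zeta=(nT)^{-\alpha/(2\alpha+d)}$, the minimax error for all $n$ and $T$ is

$$
(nT)^{-1/2}+\zeta^{T+1}+\min\{n^{-1/2},(nT)^{-\alpha/d}\},
$$

up to a factor $(nT)^{o(1)}$. For fixed $T$, root-$n$ estimation is possible exactly when $\alpha\ge d/(2T)$. We also find the fixed-$T$ exponent when the dynamics are smooth in the next state. The fixed-$T$ rates are attained by reward-free weights that depend on each subject's history.

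## 1 Introduction

Offline policy evaluation (OPE) asks for the long-run reward of a target policy when the only data were logged under another policy. It underlies much of offline reinforcement learning, and it allows a treatment rule to be assessed before patients are exposed to it.

Mobile health studies are a leading application. Their data consist of $n$ subjects, each followed over $T$ decision points. In a micro-randomized trial [1], the investigator sets the randomization probabilities and can trade $n$ against $T$. Existing theory for infinite-horizon Markov decision processes (MDPs) suggests that this trade hardly matters. Direct methods [2, 3], marginal importance sampling [4, 5] and doubly robust methods [6] all come with rates expressed through the total number of transitions, $N=nT$.

The balancing weights of Wang, Qi and Wong [5] isolate a source of nonparametric error. Weights that balance the observed transitions come to depend on the next state, which they call an *expanded dimension*. They remove this dependence by regressing each of $K$ balancing functions, evaluated at the next state, on the current state and action. If the regression functions have $\alpha$ derivatives in $d$ variables, this projection has error

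$$
\zeta=N^{-\alpha/(2\alpha+d)}
$$

up to logarithms. Their Theorem 6 bounds the error of the value by $\zeta$. Under further conditions it proves efficiency, with a remainder that includes $\sqrt K\zeta^2$. Their entropy condition requires $\alpha>d/2$, which Lipschitz dynamics meet only when $d=1$. We ask to what power $\zeta$ must enter the error of *any* estimator.

The answer depends on the length of the trajectories. When the behavior policy and the initial distribution are known, the minimax error is

$$
\varrho(n,T)=N^{-1/2}+\zeta^{T+1}+\min\{n^{-1/2},N^{-\alpha/d}\} \tag{1}
$$

up to $N^{o(1)}$. For $\alpha\ge d/2$ this is the familiar $N^{-1/2}$. For $\alpha<d/2$ there are three regimes.

1. Each of the first decision points multiplies the error by another factor $\zeta$, until it reaches $n^{-1/2}$ at $T=\lceil d/(2\alpha)\rceil$.
2. The error then stays at $n^{-1/2}$ over a polynomially long range of $T$.
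3. Very long trajectories give the rate $N^{-\alpha/d}$.

Our main contribution is the term $\zeta^{T+1}$, with both its upper and lower bound. For the upper bound we expand the dimension of the weights into the past. Part of the projection residual is then estimated along the trajectories, and what remains is a product of $T$ residuals. For the lower bound we hide a dependence across $T+1$ decision points in the fine structure of the state. We then superpose several resolutions, with signs chosen so that comparisons between subjects do not reveal it.

Section 2 gives the model and reviews earlier work. Section 3 constructs the estimator, Section 4 states the rates, and Section 5 illustrates them. Proofs are in the Supplementary Material.

## 2 Offline Policy Evaluation with Smooth Transitions

### 2.1 Preliminaries and Notation

The state space is $\mathcal S=[0,1]^d$ and the action space $\mathcal A$ is finite. Given the past, the law of $(R_t,S_{t+1})$ depends only on $(S_t,A_t)$ and does not vary with $t$. The reward lies in $[-1,1]$ and has conditional mean $r(s,a)$. The next state has density $p(s'\mid s,a)$.

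We observe $n$ independent copies of

$$
(S_0,A_0,R_0,\dots,S_{T-1},A_{T-1},R_{T-1},S_T),
$$

where $S_0$ has density $g_0$ and $A_t\sim b(\cdot\mid S_t)$. For a target policy $\pi$, a reference density $\nu$ and $\gamma\in(0,1)$, the policy value is

$$
\mathcal V=(1-\gamma)\,\mathbb E^\pi_{S_0\sim\nu}\sum_{t\ge0}\gamma^tR_t .
$$

Fix $L>1$, $\alpha>0$ and $\beta\ge0$. Let $\|\cdot\|_{C^\alpha}$ be the usual Hölder norm, and read $\|\cdot\|_{C^0}$ as the supremum norm.

**Assumption 1.** The functions $\pi,\nu,b,g_0$ are known, with $\nu\le L$, $b\ge1/L$ and $1/L\le g_0\le L$.

**Assumption 2.** We have $1/L\le p\le L$ and, for all $s,a,s'$,

$$
\|r(\cdot,a)\|_{C^\alpha}\le L,\qquad
\|p(s'\mid\cdot,a)\|_{C^\alpha}\le L,\qquad
\|p(\cdot\mid s,a)\|_{C^\beta}\le L .
$$

Assumption 1 imposes no smoothness, so $\pi$ may be deterministic and discontinuous. The role of knowing $b$ and $g_0$ is discussed in Section 4.3. The density bounds give geometric ergodicity and the boundedness conditions in Assumption 7 of [5].

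The basic case of Assumption 2 is $\beta=0$. It makes the conditional mean of every bounded function of the next state $\alpha$-Hölder, and asks for no smoothness of the visitation ratio.

We study the minimax error

$$
\mathcal E(n,T)=\inf_{\hat{\mathcal V}}\ \sup\ \{\mathbb E(\hat{\mathcal V}-\mathcal V)^2\}^{1/2},
$$

where the supremum is over MDPs satisfying Assumption 2. Norms and inner products without subscripts refer to Lebesgue $L^2$, and operators carry the induced norm. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on the unknown MDP.

Let $P$ be the integral operator with kernel $P(s,s')=\sum_a\pi(a\mid s)p(s'\mid s,a)$, and let $r^\pi(s)=\sum_a\pi(a\mid s)r(s,a)$. Then

$$
\mathcal V=(1-\gamma)\langle\nu,Gr^\pi\rangle,\qquad G=(I-\gamma P)^{-1}. \tag{2}
$$

For $t\ge1$ the kernel of $P^t$ is at most $L$. Hence $\|G\|\le1+L\gamma/(1-\gamma)$, a version of the well-posedness shown in [3, 5].

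### 2.2 Existing Methods and Rates

Three lines of work are closest. The first concerns nonparametric OPE. Sieve and balancing methods [2, 5] assume more than $d/2$ derivatives. Double reinforcement learning [6] needs a product of nuisance errors to be $o(N^{-1/2})$. Deeply debiased estimators [7] tolerate slower nuisance rates, but rely on a bounded conditional visitation ratio. On a continuous state space the conditional visitation law has an atom, which is the identity term in the expansion of $G$. This term is the source of difficulty below.

The second concerns nonlinear functionals of independent data [8, 9, 10, 11]. For bilinear functionals of nuisances with smoothness $\alpha$ and $\beta$, the root-$n$ threshold is $\alpha+\beta=d/2$. Below it the classical exponent is $2(\alpha+\beta)/\{2(\alpha+\beta)+d\}$. Our case $T=1$ reproduces these numbers. We borrow from this literature the use of multilinear corrections and of several resolutions in higher-order terms.

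The third concerns the use of whole trajectories. Multi-step importance ratios [12] have been combined with marginal ratios in [13]. Trajectories do not remove the worst-case hardness of OPE under general realizability [14], but they make it tractable under linear realizability for all policies [15]. We know of no published minimax exponent for the policy value that changes with each additional decision point.

Three further ideas are borrowed. Expanding powers of an operator through a projection and its complement is the Mori–Zwanzig device [16]. The signs in our lower bound are the coefficients of Smolyak's sparse-grid formula [17]. Moment matching is a standard tool for lower bounds [18], applied to treatment effects in [19].

## 3 A Weighted Estimator with Memory

Throughout this section $T$ is fixed. Put

$$
\sigma_T=\alpha+\beta+(T-1)(\alpha\vee\beta),\qquad
\kappa=\frac{(d-2\sigma_T)_+}{d+2\alpha+2\beta},\qquad
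e_T=\frac{1-\kappa}{2}.
$$

Then $0\le\kappa<1$ and

$$
e_T=\min\Big\{\frac12,\ \frac{\sigma_T+\alpha+\beta}{d+2\alpha+2\beta}\Big\}
\le\frac{\sigma_T+(\alpha+\beta)\kappa}{d}, \tag{3}
$$

with equality when $\sigma_T\le d/2$.

For a dyadic width $h$, let $\Pi^{(h)}$ be the orthogonal projection onto the span of the functions $\pi(a\mid\cdot)\phi$. Here $a\in\mathcal A$, and $\phi$ is a piecewise polynomial of degree $\lceil\alpha\vee\beta\rceil$ on the grid of width $h$. These spaces are nested, have dimension of order $h^{-d}$, and contain the piecewise polynomials themselves. Taylor expansion of the kernel in one argument at a time gives

$$
\|(I-\Pi^{(h)})P\|+\|(I-\Pi^{(h)})r^\pi\|\lesssim h^\alpha,\qquad
\|P(I-\Pi^{(h)})\|\lesssim h^\beta . \tag{4}
$$

### 3.1 Reduction to Finite Products

When $\beta=0$, the kernel $P$ cannot be estimated uniformly well. A coarse pilot nevertheless turns (2) into a finite sum.

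**Lemma 1.** Let $\Pi_*=\Pi^{(h_*)}$ and $\hat P=\Pi_*\hat P\Pi_*$. Suppose that $\|\hat P-\Pi_*P\Pi_*\|+h_*^\alpha\le\epsilon$ for a sufficiently small $\epsilon$. Then $\hat P$ and $\hat G=(I-\gamma\hat P)^{-1}$ have norms at most a constant $C_0$. For each fixed $m$,

$$
\mathcal V=(1-\gamma)\sum_{l=0}^{2m-1}\big\langle\nu,\hat G\{\gamma(P-\hat P)\hat G\}^lr^\pi\big\rangle+O(\epsilon^m). \tag{5}
$$

Call a *word* an expression

$$
\langle v,PJ_1PJ_2\cdots PJ_lr^\pi\rangle,\qquad l\ge0 .
$$

Here $v$ is known and has bounded norm. Each *junction* $J_i$ is either $I$ or a known finite-rank operator of bounded norm. The copies of $P$ and the final $r^\pi$ are the *letters*. The *cost* is the product of $1+\operatorname{rank}(J_i)/n$ over the finite-rank junctions.

Since $\hat G=I+\gamma\hat P\hat G$, the sum in (5) expands into a bounded number of words. Their costs are bounded if $\Pi_*$ has rank $O(n)$.

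### 3.2 Observable Products

Call a word *observable* if it has no $T$ consecutive identity junctions. Cutting it at its finite-rank junctions gives

$$
\langle v,Y_1B_1Y_2\cdots B_{q-1}Y_q\rangle .
$$

Each block $Y_i$ with $i<q$ is $P^j$ for some $1\le j\le T$. The last block is $P^{j-1}r^\pi$ for some $1\le j\le T$.

Identify a block with its kernel. A *block estimator of accuracy* $\eta\le1$ is a random linear functional $\hat Y$ such that, for every square-integrable $F$,

$$
|\mathbb E\hat Y(F)-\langle Y,F\rangle|\le\eta\|F\|,\qquad
\operatorname{Var}\hat Y(F)\lesssim\|F\|^2/n . \tag{6}
$$

Write $\rho_t=\prod_{u=0}^t\pi(A_u\mid S_u)/b(A_u\mid S_u)$. Over a fold containing a fixed fraction of the subjects, average

$$
\frac{\rho_{j-1}F(S_0,S_j)}{g_0(S_0)}\quad\text{for }P^j,\qquad
\frac{\rho_{j-1}R_{j-1}F(S_0)}{g_0(S_0)}\quad\text{for }P^{j-1}r^\pi . \tag{7}
$$

These averages satisfy (6) with $\eta=0$, because the ratios and the density of $(S_0,S_j)$ are bounded.

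To estimate the word, use an independent fold for each block. Set $u_0=v$, define $u_i$ for $i<q$ by $\langle u_i,f\rangle=\hat Y_i(u_{i-1}\otimes B_if)$, and return $\hat Y_q(u_{q-1})$.

**Lemma 2.** For an observable word of bounded length, this estimate has bias $O(\eta)$ and variance $O(\mathrm{cost}/n)$.

### 3.3 Projection with Memory

The idea is visible at $T=2$. The product $PPr^\pi$ spans three decision points and is not observable. For a projection $\Pi$ and $D=I-\Pi$, however,

$$
PPr^\pi=P\Pi Pr^\pi+PP\Pi r^\pi-P\Pi P\Pi r^\pi+PDPDr^\pi .
$$

The first three terms are observable, and the last contains two projection residuals.

In general, let $\Pi_x$ be the projection at the largest dyadic width not exceeding $n^{-(1+x)/d}$, and let $D_x=I-\Pi_x$. Given a word, write each identity junction as $\Pi_0+D_0$ and expand. A *run* is a maximal string of consecutive junctions equal to $D_0$. It is *long* if its length is at least $T$. Treat each term as follows.

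1. If it has no long run, keep it.
2. If it has exactly one long run, of length $T$, replace the first $D_0$ of that run by $\Pi_\kappa-\Pi_0$. If $\beta>\alpha$, replace the last one instead.
3. If it has exactly one long run, of length $T+1$, replace the first $D_0$ of that run by $\Pi_{\kappa_1}-\Pi_0$ and the last by $\Pi_{\kappa_2}-\Pi_0$. Here $\kappa_1=\beta\kappa/(\alpha+\beta)$ and $\kappa_2=\kappa-\kappa_1$.
4. Otherwise discard it.

Finally, write each remaining $D_0$ as $I-\Pi_0$ and expand again.

**Lemma 3.** Applied to a word of bounded length and cost, this rule gives a signed sum of boundedly many observable words of cost $O(n^\kappa)$. The sum differs from the original word by $O(n^{-e_T})$.

The estimator $\hat{\mathcal V}$ is computed in three steps.

- **Pilot.** Choose $\Pi_*$ of rank $\asymp n^{c_*}$, where $c_*=\frac12\min(\alpha/d,1/2)$. Split a separate fold into $\lceil C\log n\rceil$ parts. On each part, use (7) to estimate the entries of $\Pi_*P\Pi_*$ in an orthonormal basis. Let $\hat P$ be the entrywise median. Reset it to zero if $\hat G$ does not exist or either norm exceeds $C_0$.
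- **Expansion.** Expand (5) into words, with $m$ a sufficiently large constant, and apply the rule above.
- **Estimation.** Estimate each observable word as in Section 3.2, always using the last fold for the last block.

Rewards enter only through the last block. Hence

$$
\hat{\mathcal V}=\sum_{i\in\text{last fold}}\ \sum_{t=0}^{T-1}\hat f_t(S_{i,0})\,\rho_{i,t}\,R_{i,t},
$$

where the functions $\hat f_t$ are computed from the states and actions of the other subjects. As in [5], the weights do not use the rewards. They depend on a subject's past, but not on that subject's next state.

## 4 Theoretical Results

### 4.1 A Fixed Number of Decision Points

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $T$ is fixed. The estimator of Section 3 has root mean squared error $O(n^{-e_T})$, where

$$
e_T=\min\Big\{\frac12,\ \frac{2(\alpha+\beta)+(T-1)(\alpha\vee\beta)}{2(\alpha+\beta)+d}\Big\}.
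$$

Conversely, $\mathcal E(n,T)\gtrsim n^{-1/2}+n^{-e_T-\varepsilon}$ for every $\varepsilon>0$. In particular, $\mathcal E(n,T)\asymp n^{-1/2}$ if and only if

$$
\alpha+\beta+(T-1)(\alpha\vee\beta)\ge d/2 .
$$

For $\beta=0$ the rate is $n^{-1/2}+\zeta^{T+1}$, and the threshold is $\alpha=d/(2T)$. For $\beta=\alpha$ the slow exponent is $(T+3)\alpha/(4\alpha+d)$, and the threshold is $\alpha=d/(2T+2)$.

A sample of $N$ independent transitions is the case $T=1$. A guarantee over this class that remains valid for such samples therefore cannot have an exponent above $e_1$. Any improvement must use the links between consecutive transitions.

In the lower bound, actions affect neither rewards nor transitions. It therefore holds for every pair of policies, including $\pi=b$, and the difficulty lies in extrapolating past the observed horizon. Both proofs also apply to $\mathbb E^\pi R_H=\langle\nu,P^Hr^\pi\rangle$ for any fixed $H\ge T$. The first unobserved reward thus has the same minimax exponent as the whole infinite-horizon value.

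### 4.2 Arbitrary Numbers of Subjects and Decision Points

The next result allows $T$ to grow, including the case of bounded $n$ emphasized in [5].

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\beta=0$, and let $\varepsilon>0$. The following hold with constants that do not depend on $n$ or $T$.

(i) With $\varrho$ as in (1),

$$
N^{-\varepsilon}\varrho(n,T)\lesssim\mathcal E(n,T)\lesssim\{\log(eN)\}^C\varrho(n,T).
$$

(ii) If $d/(2\alpha)\le T\le n^{d/(2\alpha)-1-\varepsilon}$, then $\mathcal E(n,T)\asymp n^{-1/2}$.

Up to subpolynomial factors, the minimax error is therefore a function of $nT$ alone if and only if $\alpha\ge d/2$. The entropy condition of [5] marks the boundary of the range in which subjects and decision points are interchangeable.

### 4.3 The Role of a Known Design

The estimator in [5] does not use $b$ or $g_0$. Our lower bounds apply to such estimators as well. The upper bound in Theorem 1 survives if $b$ and $g_0$ are replaced by independent estimates that are bounded below and have supremum error $O(n^{-e_T})$. Indeed, (6) then holds with $\eta\lesssim n^{-e_T}$.

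Some knowledge of the design is necessary. Suppose $\beta=0$ and $g_0$ is known only to lie between $1/L$ and $L$. Section S3 shows that the minimax error is then $N^{-\min(1/2,\alpha/d)+o(1)}$, however $N$ is divided between $n$ and $T$.

## 5 An Illustration

Take eight state variables and dynamics that are Lipschitz in the current state, so that $d=8$, $\alpha=1$, $\beta=0$ and $\zeta=N^{-1/10}$. For a budget of $N$ transitions, Theorem 2 gives the following errors up to $N^{o(1)}$.

| Decision points $T$ | $1$ | $2$ | $3$ | $4$ | $N^{1/2}$ | $N$ |
|---|---|---|---|---|---|---|
| Minimax error | $N^{-1/5}$ | $N^{-3/10}$ | $N^{-2/5}$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/8}$ |

Both extreme designs are polynomially worse than following $N/4$ subjects for four steps.

These are statements about exponents. We have not determined the subpolynomial factors in the slow regimes. The estimator needs the smoothness indices and its constants may be large, so we make no claim about its performance in small samples.

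# Supplementary Material

## S1 Proof of the Upper Bound in Theorem 1

**Proof of Lemma 1.** Let $E=\Pi_*P(I-\Pi_*)$. By (4),

$$
P-\hat P-E=(I-\Pi_*)P+(\Pi_*P\Pi_*-\hat P)
$$

has norm $O(\epsilon)$. Thus $I-\gamma(\hat P+E)$ is a small perturbation of $I-\gamma P$ and is bounded below. On the range of $\Pi_*$ it agrees with $I-\gamma\hat P$. The latter preserves this finite-dimensional space and is the identity on its complement. Hence $\|\hat G\|\lesssim1$.

Since $\hat G$ preserves the range of $\Pi_*$, we have $E\hat GE=0$. It follows that $\|\{(P-\hat P)\hat G\}^2\|\lesssim\epsilon$. Iterating $G=\hat G+\gamma G(P-\hat P)\hat G$ gives (5), because the remainder $G\{\gamma(P-\hat P)\hat G\}^{2m}$ has norm $O(\epsilon^m)$. ∎

**Proof of Lemma 2.** By (6), the mean of $\hat Y_i$ has a kernel $\bar Y_i$ within $\eta$ of $Y_i$ in $L^2$. By independence, the mean of the estimate is the word with each $Y_i$ replaced by $\bar Y_i$. This gives the bias bound.

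Take a singular value decomposition $B_if=\sum_k\tau_k\langle f_k,f\rangle g_k$. Then $u_i=\sum_k\tau_k\hat Y_i(u_{i-1}\otimes g_k)f_k$, so (6) gives

$$
\mathbb E(\|u_i\|^2\mid u_{i-1})\lesssim\{1+\operatorname{rank}(B_i)/n\}\|u_{i-1}\|^2 .
$$

Hence $\mathbb E\|u_i\|^2\lesssim\mathrm{cost}$ for all $i$.

Reveal the folds in order. For $i<q$, the $i$th martingale increment of the estimate is $(\hat Y_i-\bar Y_i)(u_{i-1}\otimes w_i)$, where $w_i=B_i\bar Y_{i+1}\cdots\bar Y_q$ is deterministic and has bounded norm. The last increment is $(\hat Y_q-\bar Y_q)(u_{q-1})$. By (6), each has variance $O(\mathrm{cost}/n)$. ∎

**Proof of Lemma 3.** After the replacements, every run has length at most $T-1$, so the final words are observable. A junction $\Pi_0$ contributes $O(1)$ to the cost. The finer junctions contribute $O(n^\kappa)$ in case 2 and $O(n^{\kappa_1+\kappa_2})=O(n^\kappa)$ in case 3.

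For the error, put $h=n^{-1/d}$. By (3), it suffices to bound each omitted term by a multiple of $h^{\sigma_T+(\alpha+\beta)\kappa}$. Since $D_x^2=D_x$, a residual can be attached to both neighboring letters. By (4), a letter preceded by $D_x$ has norm $O(h^{\alpha(1+x)})$, and a letter followed by $D_x$ has norm $O(h^{\beta(1+x)})$. A run of length $t$ therefore contributes $O(h^{\alpha+\beta+(t-1)(\alpha\vee\beta)})$. Distinct runs touch disjoint sets of letters.

In case 4 there are two long runs, or one of length at least $T+2$. The exponent of $h$ is then at least $\sigma_T+\alpha+\beta$, which suffices.

In case 2 the omitted term has $D_\kappa$ at the replaced junction. Its two neighboring letters contribute the exponent $(\alpha+\beta)(1+\kappa)$. By the choice of the end, each of the other $T-1$ letters contributes $\alpha\vee\beta$. The total is $\sigma_T+(\alpha+\beta)\kappa$.

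In case 3 the omitted part is a signed sum of three terms. Their end junctions are $(D_{\kappa_1},D_0)$, $(D_0,D_{\kappa_2})$ and $(D_{\kappa_1},D_{\kappa_2})$. The first and third have exponent at least

$$
(\alpha+\beta)(1+\kappa_1)+(T-1)(\alpha\vee\beta)+\alpha=\sigma_T+\beta\kappa+\alpha .
$$

The second has exponent at least $\sigma_T+\alpha\kappa+\beta$. Both suffice because $\kappa\le1$. ∎

**Proof of the upper bound.** By Chebyshev's and Hoeffding's inequalities, all entrywise medians have error $O(\sqrt{\log n/n})$ with probability at least $1-1/n$. On that event,

$$
\|\hat P-\Pi_*P\Pi_*\|\lesssim n^{c_*}\sqrt{\log n/n}.
$$

Lemma 1 then applies with $\epsilon=n^{-c}$ for some $c>0$ and all large $n$. Taking $m\ge1/(2c)$ makes the remainder in (5) $O(n^{-1/2})$. Off that event the remainder is bounded, because of the reset, and it adds $O(1/n)$ to the mean squared error.

Given the pilot, Lemmas 2 and 3 show that the sum in (5) is estimated with bias $O(n^{-e_T})$ and variance $O(n^{\kappa-1})=O(n^{-2e_T})$. ∎

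## S2 Proof of the Lower Bound in Theorem 1

We use the usual reduction to testing. Suppose two priors give data laws within total variation $1/2$. Suppose also that there are two numbers at distance $\Delta$, and that under each prior $\mathcal V$ is within $\Delta/4$ of its own number with probability at least $7/8$. Then every estimator errs by $\Delta/4$ with probability at least $1/8$ under one prior. Hence $\mathcal E\gtrsim\Delta$.

All our priors have rewards in $\{-1,1\}$ and ignore the action. Taking $p=1$ and $r=\pm cN^{-1/2}$ gives

$$
\mathcal E(n,T)\gtrsim N^{-1/2}\qquad\text{for all }n,T. \tag{S1}
$$

It remains to treat $\sigma_T<d/2$ and large $n$. Fix $0<\varepsilon<\min(\kappa,1-\kappa)$. Fix integers $M\ge T$ and $Q_0>1/\varepsilon$, with $\kappa(T-1)/M<2\varepsilon\sigma_T/d$. Put $Q=TQ_0\ge T+1$.

### S2.1 Construction of the Priors

**Random fields.** Choose a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\chi(x-k)^2=1$. Put

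$$
\psi(x)=\{\chi(x)-\chi(x-2\mathbf e_1)\}/\sqrt2 .
$$

Then $\int\psi=0$ and $\sum_k\psi(x-k)^2=1$.

View $\mathcal S$ as a torus with the supremum distance. For an integer $1/h\ge5$, a *field of width* $h$ is $\xi(s)=\sum_k\pm\psi(s/h-k)$, periodized, with $h^{-d}$ independent fair signs. It satisfies $\int\xi=0$ and $\|\xi\|_{C^t}\lesssim h^{-t}$ for each fixed $t\ge0$. Its values on sets more than $4h$ apart are independent. Its covariance satisfies

$$
C_h(s,s)=1,\qquad
|C_h(s,s')|\le\mathbf 1\{|s-s'|\le4h\},\qquad
\int C_h(s,s')\,ds=0. \tag{S2}
$$

We use decreasing widths $h_j\asymp n^{-(1+\varepsilon+j\kappa/M)/d}$ for $j=0,\dots,M$. Note that $h_M^{-d}\lesssim n^2$.

**Signs across resolutions.** For $\mathbf j=(j_1,\dots,j_T)\in\mathbb N_0^T$ with $|\mathbf j|=\sum_lj_l\le M$, let $c_{\mathbf j}$ be the coefficient of $x^{M-|\mathbf j|}$ in $(1-x)^{T-1}$. Let $\Gamma\subseteq\{1,\dots,T\}$. Summing over the coordinates outside $\Gamma$ gives the coefficient of $x^{M-|\mathbf j_\Gamma|}$ in $(1-x)^{|\Gamma|-1}$. Therefore

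$$
\sum_{\mathbf j}c_{\mathbf j}=1,\qquad
\sum_{\mathbf j_{\Gamma^c}}c_{\mathbf j}=0\quad\text{if }\Gamma\ne\emptyset\text{ and }|\mathbf j_\Gamma|\le M-T. \tag{S3}
$$

**Chains.** Write a transition as $z=(s,y,s')$, where $y$ is the reward. A *chain* of type $\mathbf j$ and sign $u\in\{-1,1\}$ is

$$
Z(z)=w_0\xi_1(s')+\sum_{l=1}^{T-1}w_l\xi_l(s)\xi_{l+1}(s')+u\,w_T\,y\,\xi_T(s),
$$

where the $\xi_l$ are independent fields of widths $h_{j_l}$. Call the summands links $0,\dots,T$. For a small constant $c_0$, choose positive amplitudes that depend on $\mathbf j$ but not on $u$, with

$$
w_0\le c_0h_{j_1}^\beta,\qquad
w_l\le c_0\min(h_{j_l}^\alpha,h_{j_{l+1}}^\beta),\qquad
w_T\le c_0h_{j_T}^\alpha .
$$

For $x,x'\ge0$,

$$
\max\{\alpha(1+\varepsilon+x),\beta(1+\varepsilon+x')\}\le(1+\varepsilon)(\alpha\vee\beta)+\alpha x+\beta x'.
$$

Since $|\mathbf j|\le M$, the product of the amplitude bounds is at least a constant times $n^{-\{(1+\varepsilon)\sigma_T+(\alpha+\beta)\kappa\}/d}$. By (3), we can give all types the same product

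$$
w_0w_1\cdots w_T=\delta\asymp n^{-e_T-\varepsilon\sigma_T/d}.
$$

Because $\varepsilon<\kappa$ and $\sigma_T<d/2$, we have $n\delta^2\to\infty$.

**Superposition.** There is a smooth curve $\lambda(\theta)\in(0,1)^Q$, defined near $\theta=0$, such that

$$
\sum_{i=1}^Q\lambda_i(\theta)^k=\sum_{i=1}^Q\lambda_i(0)^k+\theta\,\mathbf 1\{k=T+1\},\qquad k=1,\dots,Q. \tag{S4}
$$

This follows from the inverse function theorem at a point with distinct coordinates, where the Jacobian is a rescaled Vandermonde matrix.

Take independent chains $Z_{\mathbf j,u,i}$ of type $\mathbf j$ and sign $u$, for $i\le Q$. For $\theta$ in a sufficiently small fixed interval $[0,\theta_1]$, define

$$
k_\theta(z)=1+\sum_{\mathbf j,u,i}\lambda_i(uc_{\mathbf j}\theta)\,Z_{\mathbf j,u,i}(z).
$$

The number of chains does not depend on $n$. For small $c_0$, the function $k_\theta$ therefore lies in $[1/2,3/2]$. It is a conditional density of $(y,s')$ given $s$, relative to the uniform law. Its transition density $p$ consists of the constant and links $0,\dots,T-1$, and its mean reward $r$ is the coefficient of $y$. The amplitude bounds give Assumption 2. We compare the priors $\theta=0$ and $\theta=\theta_1$.

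### S2.2 Separation of the Values

The prior mean of $\langle\nu,P^tr\rangle$ is

$$
\int\nu(s_0)\,\mathbb E\Big\{r(s_t)\prod_{v<t}p(s_{v+1}\mid s_v)\Big\}\,ds_0\cdots ds_t .
$$

Paths with two states within $4h_0$ of each other have probability $O(t^2h_0^d)$ under any transition density bounded by $3/2$. On all other paths, the field values at different states are independent.

On such a path, expand the product. At most two field values occur at each state. A term has nonzero mean only if, at every state, either no field occurs or the same field occurs twice.

The factor $r(s_t)$ supplies $\xi_T(s_t)$ from some chain. This forces links $T-1,\dots,0$ of that chain at the preceding transitions, which is possible only when $t\ge T$. Every earlier transition must then supply the constant $1$. By (S2)–(S4), the expectation equals

$$
\mathbf 1\{t\ge T\}\,\delta\sum_{\mathbf j,u,i}u\,\lambda_i(uc_{\mathbf j}\theta)^{T+1}=2\theta\delta\,\mathbf 1\{t\ge T\}.
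$$

Hence $\mathbb E\mathcal V=2\theta\delta\gamma^T+O(h_0^d)$.

Flipping one sign in a field of width $h$ changes $p$ and $r$ by bounded amounts on sets of volume $O(h^d)$. All state densities are bounded. So $\langle\nu,P^tr\rangle$ changes by $O((t+1)h^d)$, and $\mathcal V$ changes by $O(h^d)$. The field has $h^{-d}$ signs, and the Efron–Stein inequality gives $\operatorname{Var}\mathcal V\lesssim h_0^d=o(\delta^2)$. Thus

$$
\mathcal V=2\theta\delta\gamma^T+o_p(\delta)\qquad\text{under the prior }\theta. \tag{S5}
$$

### S2.3 The Derivative of the Mixture Likelihood

Joint cumulants are multilinear, and they add over independent chains. By (S4), the joint cumulant of $k_\theta(z_1),\dots,k_\theta(z_k)$ does not depend on $\theta$ when $k\le Q$ and $k\ne T+1$. For $k=T+1$, its derivative is

$$
\sum_{\mathbf j}c_{\mathbf j}(\operatorname{cum}_{\mathbf j,+}-\operatorname{cum}_{\mathbf j,-}),
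$$

where $\operatorname{cum}_{\mathbf j,u}$ is the corresponding cumulant of one chain.

Expand this cumulant into links, and let link $l$ occur $n_l$ times in a term. Reversing the sign of $\xi_l$ multiplies the term by $(-1)^{n_{l-1}+n_l}$. So the term vanishes unless all the $n_l$ have the same parity. The difference between $u=1$ and $u=-1$ retains only odd $n_T$. As $\sum_ln_l=T+1$, each link occurs exactly once.

Every nonempty proper subproduct of these links has mean zero, so their cumulant equals their joint moment. The derivative is therefore the sum, over all orderings of the $T+1$ transitions, of

$$
f(z_0,\dots,z_T)=2\delta\,y_T\sum_{\mathbf j}c_{\mathbf j}\prod_{l=1}^TC_{h_{j_l}}(s'_{l-1},s_l). \tag{S6}
$$

Let $\mathcal D$ be the $nT$ observed transitions. Relative to the model $k\equiv1$, the mixture likelihood is $\Lambda_\theta(\mathcal D)=\mathbb E\prod_{z\in\mathcal D}k_\theta(z)$. Join two transitions if a state of one is within $4h_0$ of a state of the other. Call $\mathcal D$ *sparse* if every connected component has at most $Q$ transitions.

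If $\mathcal D$ is not sparse, some $Q_0+1$ trajectories are connected by a tree of close pairs of states. Given the fields, the trajectories are independent with bounded state densities. Hence, uniformly in $\theta$,

$$
\Pr(\mathcal D\text{ is not sparse})\lesssim n^{Q_0+1}h_0^{dQ_0}\asymp n^{1-\varepsilon Q_0}\to0 .
$$

If $\mathcal D$ is sparse, any set of more than $Q$ transitions splits into two nonempty groups that involve disjoint signs. Its joint cumulant is then zero. Differentiating the moment–cumulant formula gives, for sparse $\mathcal D$,

$$
\partial_\theta\Lambda_\theta(\mathcal D)
=\sum f(z_0,\dots,z_T)\,\Lambda_\theta(\mathcal D\setminus\{z_0,\dots,z_T\})
=\mathbb E\Big\{U_\theta\prod_{z\in\mathcal D}k_\theta(z)\Big\},
$$

where

$$
U_\theta=\sum\frac{f(z_0,\dots,z_T)}{k_\theta(z_0)\cdots k_\theta(z_T)} .
$$

Both sums run over ordered tuples of distinct observed transitions. The total variation distance between the two mixtures is therefore at most

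$$
o(1)+\int_0^{\theta_1}(\mathbb EU_\theta^2)^{1/2}\,d\theta, \tag{S7}
$$

where the expectation now covers both the fields and data drawn from $k_\theta$.

### S2.4 The Second Moment

Condition on the fields. The *pattern* of a tuple records the time index of each $z_l$ and which of them share a trajectory. The number of patterns is bounded. A pattern involving $q$ trajectories contributes a sum, over distinct $i_1,\dots,i_q$, of a fixed function $F=f/\prod_lk_\theta(z_l)$ of those trajectories.

The function $F$ has mean zero in each trajectory given the others. To see this, let $z_l$ be the latest transition that the tuple takes from that trajectory. Its outcome $(y_l,s_l')$ occurs in no other member of the tuple, and its conditional density cancels $k_\theta(z_l)$. The remaining integral of $f$ vanishes, by (S2) if $l<T$ and by the factor $y_T$ if $l=T$.

Terms with different sets of trajectories are therefore orthogonal. The pattern's contribution has second moment at most $q!\,n^q\,\mathbb EF^2$.

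Let $\Gamma$ be the set of $l\in\{1,\dots,T\}$ for which $z_l$ is not the immediate successor of $z_{l-1}$ in one trajectory. **A trajectory has only $T$ transitions, so $\Gamma$ is not empty.** For $l\notin\Gamma$, the covariance in (S6) equals $1$ at every resolution. Summing out these coordinates and using (S3) leaves only terms with $|\mathbf j_\Gamma|\ge M-T+1$. Thus

$$
\mathbb EF^2\lesssim\delta^2\max_{M-T+1\le|\mathbf j_\Gamma|\le M}
\Pr\big(|s'_{l-1}-s_l|\le4h_{j_l}\text{ for all }l\in\Gamma\big). \tag{S8}
$$

To bound this probability, form a directed graph on the observed state positions, with an edge from $s'_{l-1}$ to $s_l$ for each $l\in\Gamma$. It has no loops, and all in-degrees and out-degrees are at most one. It is a disjoint union of paths and cycles. Let $g$ be the number of vertices with both an incoming and an outgoing edge. There are at most $g/2$ cycles.

The set $\Gamma$ cuts the tuple into $|\Gamma|+1$ segments of consecutive transitions. At each of the $g$ vertices, one segment ends and another begins in the same trajectory. These joins form no cycle, because time increases along them. Hence $q\le|\Gamma|+1-g$.

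Delete one edge from each cycle of the graph. What remains is a forest, and the states have a bounded joint density. The probability in (S8) is therefore at most a constant times

$$
h_M^{-dg/2}\prod_{l\in\Gamma}h_{j_l}^d\lesssim n^{g-|\Gamma|-\kappa(M-T+1)/M}.
$$

Combining these bounds gives, uniformly in $\theta$ and the fields,

$$
\mathbb EU_\theta^2\lesssim\delta^2n^{1-\kappa+\kappa(T-1)/M}\asymp n^{\kappa(T-1)/M-2\varepsilon\sigma_T/d}\to0 .
$$

So (S7) tends to zero. With (S5), the testing bound gives $\mathcal E(n,T)\gtrsim\delta\gtrsim n^{-e_T-\varepsilon}$. ∎

## S3 Proof of Theorem 2

Let $T_*=\lceil d/(2\alpha)\rceil$. For the finitely many $T<T_*$ we have $\varrho\asymp\zeta^{T+1}$, and Theorem 1 applies. For $T\ge T_*$ we have $\zeta^{T+1}\le N^{-1/2}$, and using only the first $T_*$ decision points gives $\mathcal E\lesssim n^{-1/2}$.

In view of (S1), both parts of the theorem follow once we prove, for every $\varepsilon>0$ and all large $N$,

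$$
\min\{n^{-1/2},N^{-(1+\varepsilon)\alpha/d}\}\lesssim\mathcal E(n,T)\lesssim(\log N)^C(N^{-1/2}+N^{-\alpha/d}). \tag{S9}
$$

**Upper bound.** Let $t_0=\lceil C\log N\rceil$. If $T\le2t_0$, keep the first transition of each subject. Otherwise keep the transitions at times $t_0,2t_0,\dots$.

Since $p\ge1/L$, the chain contracts total variation by the factor $1-1/L$ at each step. In either case we obtain $n'\gtrsim N/\log N$ transitions within total variation $1/N$ of an i.i.d. sample whose state density lies in $[1/L,L]$. We clip the final estimate to $[-1,1]$. Treating the sample as i.i.d. and ignoring events of probability $O(1/n')$ then costs $O(1/n')$ in mean squared error.

Consider a fold $(S_i,A_i,R_i,S_i')$ of size $n''$. Divide $\mathcal S$ into cubes of volume $h^d\asymp C\log N/n''$. Let $\phi$ be the vector of orthonormal polynomials of degree at most $\lceil\alpha\rceil$ on these cubes. Define

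$$
\hat\Sigma_a=\frac1{n''}\sum_{i:A_i=a}\phi(S_i)\phi(S_i)^\top,\qquad
\ell_i(s)=\frac{\pi(A_i\mid s)}{n''}\,\phi(s)^\top\hat\Sigma_{A_i}^{-1}\phi(S_i).
$$

The matrices are block diagonal with blocks of bounded size. By Bernstein's inequality, their eigenvalues all lie between two positive constants with probability at least $1-N^{-2}$. On that event,

$$
\sup_s\sum_i|\ell_i(s)|\lesssim1,\qquad
\sum_i\langle\ell_i,f\rangle^2\lesssim\|f\|^2/n'' .
$$

Least squares reproduces polynomials on each cube. The first bound therefore gives, uniformly in $s$ and $s'$,

$$
\sum_i\ell_i(s)p(s'\mid S_i,A_i)=P(s,s')+O(h^\alpha),\qquad
\sum_i\ell_i(s)r(S_i,A_i)=r^\pi(s)+O(h^\alpha).
$$

Condition on all $(S_i,A_i)$, and consider the functionals

$$
F\mapsto\sum_i\langle\ell_i,F(\cdot,S_i')\rangle,\qquad
F\mapsto\sum_i\langle\ell_i,F\rangle R_i .
$$

They estimate $P$ and $r^\pi$ with accuracy $\eta\lesssim h^\alpha$. By the second bound, their variances are $O(\|F\|^2/n'')$.

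Run the procedure of Section 3 with $T=1$, sample size $n'$, and these functionals in place of (7). The entrywise error of the pilot is $n'^{-2c_*}$ up to logarithms, so Lemma 1 still applies with a polynomially small $\epsilon$. The proof in Section S1 gives the error $O\{(\log N/n')^{\alpha/d}+n'^{-e_1}\}$. Since $e_1\ge\min(1/2,\alpha/d)$, the upper bound in (S9) follows. This estimator uses neither $b$ nor $g_0$.

**Lower bound.** Let $\psi\ne0$ now be a smooth function supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. Fix an integer $Q>1/\varepsilon$ and a small $v_0>0$.

The function $\varphi(v)=\int\psi/(1+v\psi)$ is not a polynomial on $[-v_0,v_0]$, because all its odd Taylor coefficients are nonzero. So some divided difference of order $Q+1$ does not vanish on it. Normalizing the coefficients of that difference gives a random pair $(v,u)\in[-v_0,v_0]\times\{-1,1\}$ with

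$$
\mathbb E(uv^k)=0\quad(0\le k\le Q),\qquad\mathbb E\{u\varphi(v)\}\ne0. \tag{S10}
$$

Divide $\mathcal S$ into $h^{-d}\asymp N^{1+\varepsilon}$ cubes. Give each cube $c$ a rescaled bump $\psi_c$ and an independent copy $(v_c,u_c)$. For $\theta=\pm1$ and $s$ in cube $c$, put

$$
\mu(s)=1+v_c\psi_c(s),\qquad
r(s,a)=\theta\delta u_c\psi_c(s)/\mu(s),\qquad
\delta=c_0\min(n^{-1/2},h^\alpha).
$$

Draw each next state from $\mu$, independently of everything before it. Assumption 2 holds for small $c_0$ and $v_0$.

Since $\int\mu r=0$, the value is $(1-\gamma)\int\nu r$. Bounded periodic functions converge weakly to their mean as the period shrinks. So the prior mean of $\int\nu r$ is $\theta\delta[\mathbb E\{u\varphi(v)\}+o(1)]$, and its prior variance is $O(\delta^2h^d)$. The two priors thus separate the value by order $\delta$.

Reveal the extra rewards $R_{i,T}$ as well. Given the parameters, the data are $n$ initial state–reward pairs and $N$ later pairs, all independent. The law of their cube labels does not depend on the parameters. With probability $1-O(N^{1-\varepsilon Q})$, no cube contains more than $Q$ pairs. Given such labels, the cubes are independent under each prior.

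A later pair has density $1+(v_c+\theta\delta u_cy)\psi_c(s)$. By (S10), a cube containing only later pairs has the same mixture law for both values of $\theta$.

At most $n$ cubes contain an initial pair. In each of them the likelihood ratio is $1+O(\delta)$, so the squared Hellinger distance is $O(\delta^2)$. The total variation distance is therefore $o(1)+O(\sqrt n\,\delta)$, which is below $1/2$ for small $c_0$. This proves (S9). ∎

If $g_0$ is unknown, take $g_0=\mu$ in the last construction. The initial pairs then have the same law as the later ones, and we may take $\delta=c_0h^\alpha$. Together with (S1) and the upper bound in (S9), this proves the claim in Section 4.3.

## References

1. P. Klasnja et al. (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychology* 34.
2. C. Shi, S. Zhang, W. Lu and R. Song (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. R. Stat. Soc. B* 84.
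3. X. Chen and Z. Qi (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. *ICML*.
4. M. Uehara, J. Huang and N. Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
5. J. Wang, Z. Qi and R. K. W. Wong (2021). Projected state-action balancing weights for offline reinforcement learning. arXiv:2109.04640.
6. N. Kallus and M. Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.
7. C. Shi, R. Wan, V. Chernozhukov and R. Song (2021). Deeply-debiased off-policy interval estimation. *ICML*.
8. P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
9. G. Kerkyacharian and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
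10. J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
11. J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
12. D. Precup, R. Sutton and S. Singh (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
13. C. Yuan, Y. Chandak, S. Giguere, P. Thomas and S. Niekum (2021). SOPE: spectrum of off-policy estimators. arXiv:2111.03936.
14. Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
15. V. Tkachuk, C. Szepesvári and X. Tan (2025). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.
16. R. Zwanzig (2001). *Nonequilibrium Statistical Mechanics*. Oxford University Press.
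17. S. Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.
18. O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
19. Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
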